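# THE EXACT POWER OF DISTRIBUTION-FREE FDR-CONTROLLED SELECTION FROM SHORT ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective deployment in reinforcement learning seeks the initial states whose infinite-horizon return exceeds a threshold, subject to control of the false discovery rate (FDR). Off-policy calibration relies on short trajectory segments, and existing guarantees then contain the unobservable error of a return model. We determine exactly what $k$-step segments can certify when state coverage is assumed and no model is trusted. In every atomless environment, and at all but countably many thresholds, the best power of a valid procedure is the value of a convex program. Its constraint has a dual form involving an observable, pathwise distributional Bellman residual. One procedure controls the FDR in finite samples and asymptotically attains this power in all such environments. Under deterministic dynamics, one-step segments give oracle power. For finite-state noisy dynamics with a continuous covariate, there is a sharp critical rollout length $(1+o(1))\log C/I$, where $C$ is the coverage constant and $I$ is a large-deviation rate. This length does not grow with the effective horizon.

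## 1 INTRODUCTION

A policy with a good average return can still fail many individuals. Anonymous (2027) therefore proposed deploying it on a selected set $\mathcal S$ of $m$ test states, subject to

$$\mathrm{FDR}=\mathbb E\left[\frac{\sum_{j=1}^m\mathbb I\{j\in\mathcal S,\ G_j\le c\}}{1\vee|\mathcal S|}\right]\le\alpha, \tag{1}$$

where $G_j$ is the discounted return of instance $j$. Their method ranks states by a likelihood ratio. It calibrates on importance-weighted $k$-step segments, each completed by a fitted return distribution. Its asymptotic FDR is at most $\alpha+\sqrt{2L\gamma^k\bar W_1}$, where $L$ bounds the return density and $\bar W_1$ is the worst-case Wasserstein error of the model.

The user cannot evaluate this bound. Making it small regardless of the model requires $k\gtrsim1/(1-\gamma)$, and the weights grow exponentially in $k$. That work leaves open both distribution-free validity and the choice of $k$. We ask:

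*If the return model is not trusted, how much power can any procedure obtain from $k$-step segments, and how large must $k$ be?*

Our answer has four parts.

(i) An observable penalty can replace the model-error term. This gives finite-sample FDR control for every $k\ge1$ (Theorem 1).

(ii) The optimized penalty is exact. Our procedure asymptotically attains a power that no valid procedure exceeds at any sample size. The comparison holds in each atomless environment separately (Theorem 2).

(iii) Randomness from the policy costs no power. Relevant randomness from the environment rules out oracle power at every finite $k$ (Theorem 3).

(iv) At long horizons, the rollout length needed to certify a subpopulation is set by coverage and a large-deviation rate. We identify its leading constant (Theorem 4).

### 1.1 Related Works

**Selection with FDR control.** Conformal selection (Jin & Candès, 2023a;b) and its likelihood-ratio variant (Qin et al., 2025) need observed outcomes. Gan et al. (2025) and Anonymous (2027) impute the unobserved tail of a return and obtain asymptotic, model-dependent guarantees. We use their temporal decomposition. Optimal FDR rules may be compound or randomized (Heller & Rosset, 2021), so we allow arbitrary rules. Screening candidates by confidence bounds follows Angelopoulos et al. (2021).

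**Off-policy certification.** Model-free bands for return distributions use whole-trajectory weights (Chandak et al., 2021; Huang et al., 2022). Transition-based guarantees assume completeness or realizability (Wu et al., 2023; Hong et al., 2024). Closest in spirit is Wang (2026), who gives instance-optimal tests for a mean from complete episodes on a finite tree. His superhedging duality also separates action noise from environment noise. In our problem no episode is observed in full, and a gap can remain even with unlimited data.

**Techniques.** Our duality belongs to the theory of measures with given marginals (Kellerer, 1984; Embrechts & Puccetti, 2010). The certificates resemble barrier functions (Prajna et al., 2007) on a threshold-augmented state (Wu & Lin, 1999). The converse combines the Markov projection of Derman & Strauch (1966) with resampling in the style of Barber (2020). Hiding structure in a large state space is also familiar from worst-case bounds in offline RL (Foster et al., 2022; Jia et al., 2024). To our knowledge, the exact power and the critical rollout length are new.

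## 2 Problem Setup

The state space $\mathcal X$ is standard Borel, the action set is finite, and rewards lie in $[0,1]$. Write $H=1/(1-\gamma)$ and $G=\sum_{t\ge0}\gamma^tR_t$. The target and behavior policies are known and satisfy $\pi\le\rho\,\pi_b$. An **environment** consists of an initial law $P_0$, a Markov kernel $P(dr,ds'\mid s,a)$ and a replay law $\mu$ on $\mathcal X$, all unknown. Let $\mathbb P^\pi$ be the trajectory law under $\pi$, and let $F(\cdot\mid s)$ and $F(\cdot\mid s,a)$ be the return CDFs.

A **segment** is $e=(s_0,a_0,r_0,\dots,s_k)$. The segment of a trajectory starting at time $t$ is $E_t$. We observe three independent samples:

- $n$ entry segments $e_i$, generated by $\pi_b$ from $P_0$;
- $n$ replay segments $e_i'$, generated by $\pi_b$ from $\mu$;
- $n$ reference batches, each of $m$ independent states from $P_0$.

Let $Q_0$ and $Q$ be the segment laws under $\pi$ from $P_0$ and $\mu$. The weight $W(e)=\prod_{j<k}\pi(a_j\mid s_j)/\pi_b(a_j\mid s_j)\le\rho^k$ converts the observed segment laws into these.

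The $m$ test trajectories are i.i.d. from $\mathbb P^\pi$, and only their initial states are seen. Power is

$$\mathrm{Power}=\mathbb E\left[\frac{\sum_j\mathbb I\{j\in\mathcal S,\ G_j>c\}}{1\vee\sum_j\mathbb I\{G_j>c\}}\right].$$

A **rule** $\delta$ maps the test states to a distribution over subsets. A **procedure** may also use the data. Define the **exposure** of a rule by

$$g_\delta(s)=\sum_{j=1}^m\mathbb E\left[\frac{\mathbb I\{j\in\mathcal S\}}{1\vee|\mathcal S|}\,\middle|\,S_{\mathrm{test},j}=s\right]\in[0,m].$$

Then $\mathrm{FDR}(\delta)=\mathbb E[g_\delta(S_0)\mathbb I\{G\le c\}]$.

ASSUMPTION **1** (**Coverage**). *For a known $C\ge1$, $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb P^\pi(S_t\in\cdot)\le C\mu$.*

This is single-policy concentrability, counted from time 1. A procedure is **valid** if (1) holds in every environment satisfying Assumption 1.

## 3 Certificate-Based Selection with FDR Control

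### 3.1 Compatible Trajectory Laws

Call a trajectory law $\mathbb P$, not necessarily Markov, **compatible** if

- (P1) given the past, each $A_t$ has law $\pi(\cdot\mid S_t)$;
- (P2) $E_0$ has law $Q_0$;
- (P3) $(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb P(E_t\in\cdot)\le CQ$.

The true law is compatible. For Borel $g:\mathcal X\to[0,m]$, define

$$\Phi_c(g)=\sup_{\mathbb P\text{ compatible}}\mathbb E_{\mathbb P}[g(S_0)\mathbb I\{G\le c\}],\qquad \mathrm{Pow}^*=\sup\{\mathrm{Power}(\delta):\Phi_c(g_\delta)\le\alpha\}. \tag{2}$$

Power is linear in $\delta$ and the constraint is convex.

### 3.2 Pathwise Bellman Certificates

Write a segment as $e=(\sigma,r,s')$, where $(r,s')$ are its last reward and state. We call $\sigma$ its context. The next context is $\sigma^+(e,a')=(s_1,a_1,r_1,\dots,s_k,a')$. Consider a function $V(\sigma,z,y)$ of a context, a remaining threshold $z\in\mathbb R$ and a stake $y\ge0$. Put

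$$\bar V(e,z,y)=\sum_{a'}\pi(a'\mid s_k)V(\sigma^+(e,a'),z,y).$$

A **certificate** is a pair of bounded Borel functions $\varphi(e,y)$, $y\in[0,m]$, and $\psi(e)\ge0$ such that some Borel $V$ and constant $K$ satisfy, for all arguments,

$$V(\sigma,z,y)\ge y\,\mathbb I\{z\ge0\}-K, \tag{3}$$

$$\gamma\bar V\!\left(e,\frac{z-r}{\gamma},\frac y\gamma\right)-V(\sigma,z,y)\le\psi(e), \tag{4}$$

$$\gamma^k\bar V\!\left(e,\frac{c-\sum_{j<k}\gamma^jr_j}{\gamma^k},\frac y{\gamma^k}\right)\le\varphi(e,y). \tag{5}$$

These conditions do not involve the environment. The **price** of a certificate is

$$B(g;\varphi,\psi)=\mathbb E_{Q_0}\varphi(E,g(S_0))+CH\gamma^k\,\mathbb E_Q\psi(E).$$

Every return model supplies a certificate. Let $\widehat F(\cdot\mid s,a)$ be CDFs on $[0,H]$, with $\pi$-averages $\widehat F(\cdot\mid s)$. For $\beta>0$, take $V=\beta^{-1}\int_z^{z+\beta y}\widehat F(v\mid s,a)\,dv$, where $(s,a)$ is the last pair in $\sigma$. Then (3) holds with $K=H/\beta$. A change of variables gives (4) and (5) with

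$$\begin{aligned}\varphi(e,y)&=\frac1\beta\int_c^{c+\beta y}\widehat F\!\left(\frac{v-\sum_{j<k}\gamma^jr_j}{\gamma^k}\,\middle|\,s_k\right)dv,\\ \psi(e)&=\frac1\beta\int\left[\widehat F\!\left(\frac{v-r}\gamma\,\middle|\,s'\right)-\widehat F(v\mid s,a)\right]_+dv.\end{aligned} \tag{6}$$

Here $\varphi/y$ is a smoothed form of the surrogate label of Anonymous (2027). The penalty $\psi$ is a one-sided Wasserstein residual of a single observed transition.

### 3.3 Calibration

**Algorithm 1.** The input is $n>1/\alpha$ and a list of rules with certificates, $(\delta_l,\varphi_l,\psi_l)_{l\le L}$. The list may be fitted on separate training data.

1. Estimate $g_{\delta_l}(s)$ by an average $\widehat g_l(s)$ over the reference batches. For the $j$th term of the exposure, replace the $j$th state of each batch by $s$.
2. Put $\kappa=n^{-1}\log(3Ln)$ and $D_l=CH\gamma^k\rho^k\|\psi_l\|_\infty$. Compute $T_l=CH\gamma^kn^{-1}\sum_iW(e_i')\psi_l(e_i')$ and

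$$U_l=\frac1n\sum_iW(e_i)\varphi_l(e_i,\widehat g_l(s_{i0}))+T_l+\sqrt{2D_lT_l\kappa}+2D_l\kappa+2(m+\rho^k\|\varphi_l\|_\infty)\sqrt\kappa.$$

3. Accept the candidates with $U_l\le\alpha-1/n$. Apply the accepted rule with the largest estimated power $\widehat\Psi_l$. If none is accepted, select nothing.

Appendix A specifies $\widehat\Psi_l$ and a **universal list** that does not depend on the environment.

## 4 THEORETICAL RESULTS

THEOREM **1** (**Finite-Sample FDR Control**). *Algorithm 1 is valid for every $k$ and $m$, every candidate list and any power estimates.*

The same proof covers $n$ independent long trajectories. Use the first segment of each for entry and average $W\psi_l$ within each trajectory, so that $\mu$ is the average law of the segments' starting states. No mixing condition is needed.

Call an environment **atomless** if $P_0$, $\mu$ and every next-state law have no atoms. One freshly drawn continuous coordinate in the state suffices.

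THEOREM **2** (**Exact Optimal Power**). *Fix an environment satisfying Assumption 1.*

*(a) For every $g$, $\Phi_c(g)$ is the infimum of $B(g;\varphi,\psi)$ over certificates.*

*(b) If $\mathbb P^\pi(G=c)=0$, Algorithm 1 with the universal list satisfies $\liminf_{n\to\infty}\mathrm{Power}\ge\mathrm{Pow}^*$.*

*(c) If the environment is atomless, then for all but countably many $c$, every valid procedure has $\mathrm{Power}\le\mathrm{Pow}^*$ at every sample size.*

Part (c) includes procedures that have the correct return distribution built in. All environments in the validity class are Markov, yet the bound involves non-Markov laws. The reason is that an atomless state can carry its history in a form that no finite sample reveals.

We next compare $\mathrm{Pow}^*$ with the oracle power $\mathrm{Pow}^\circ=\sup\{\mathrm{Power}(\delta):\mathrm{FDR}(\delta)\le\alpha\}$. Let

$$Z_t=\gamma^{-t}\Big(c-\sum_{j<t}\gamma^jR_j\Big),\qquad\Delta_t=F(Z_{t+1}\mid S_{t+1})-F(Z_t\mid S_t,A_t).$$

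Thus $\Delta_t$ is the change in failure probability caused by the environment at time $t$.

THEOREM **3** (**Attainability of Oracle Power**). *Suppose Assumption 1 holds.*

*(a) If $F(v\mid s,a)=F((v-r)/\gamma\mid s')$ for all $v$, for $Q$-almost every last transition, then $\mathrm{Pow}^*=\mathrm{Pow}^\circ$. This holds at $k=1$ for deterministic dynamics and any stochastic policy.*

*(b) Suppose coverage also holds with some $C_0<C$, and $\sum_{t\ge k}\mathbb E[\Delta_t^2\mid S_0]>0$ almost surely. Then $\mathrm{Pow}^*<\mathrm{Pow}^\circ$ whenever $\mathrm{Pow}^\circ$ is below the power of selecting every state.*

Noise need not force long rollouts, however. Let $\mathcal X=X\times[0,1]$ with $X$ finite. The second coordinate is always fresh uniform noise, on which nothing depends. Rewards take finitely many values, and $C\ge1/\min_x\mu(x)$, so coverage holds for every $\gamma$. Set $c=\theta H$.

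Let $\mathcal K\subseteq X$ be a closed irreducible class under $\pi$, such as a patient type. Suppose $b=P_0(\mathcal K)>0$ and the long-run mean reward in $\mathcal K$ exceeds $\theta$. The rule $\delta_{\mathcal K}$ that selects all test states in $\mathcal K$ then has FDR tending to zero as $\gamma\to1$.

Let $\mathcal N$ consist of the laws $\nu(x,a,r,x')$ with $\nu(x,a)=\nu(x)\pi(a\mid x)$ that are supported on transitions possible from $\mathcal K$ under $\pi$. Call $\nu$ stationary if $x$ and $x'$ have the same law. Define the Donsker–Varadhan-type rate

$$I=\min\{\mathrm{KL}(\nu):\nu\in\mathcal N\text{ stationary},\ \mathbb E_\nu r\le\theta\},\qquad\mathrm{KL}(\nu)=\mathbb E_\nu\log\frac{\nu(r,x'\mid x,a)}{P(r,x'\mid x,a)}.$$

Assume some stationary $\nu$ has $\mathbb E_\nu r<\theta$. Then $0<I<\infty$.

THEOREM **4** (**Critical Rollout Horizon**). *In this setting, let $\gamma\to1$ with $k$ and $C$ fixed.*

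*(a) If $k>\log(C/(\alpha b))/I$, there is a certificate with which Algorithm 1, given this one candidate, accepts $\delta_{\mathcal K}$ with probability tending to one, provided $n/(H\log n)\to\infty$.*

*(b) For every $\varepsilon>0$ there is $A_\varepsilon$, independent of $k$, $C$ and $\gamma$, with the following property. If $k\le(\log C-A_\varepsilon)/(I+\varepsilon)$, then every valid procedure, at any sample size, satisfies*

$$\mathbb E\left[\frac{\#\{j\in\mathcal S:S_{\mathrm{test},j}\in\mathcal K\text{ or }G_j<c\}}{1\vee|\mathcal S|}\right]\le\alpha+o(1).$$

The critical length is therefore $(1+o(1))\log C/I$ as $C\to\infty$. Below it, every selection from $\mathcal K$ must be budgeted as a false discovery.

Suppose all other states lie in closed irreducible classes with mean reward below $\theta$. Below the critical length, a valid procedure then selects nothing with probability at least $1-\alpha-o(1)$. Above it, Algorithm 1 selects exactly the successful instances with probability tending to one. At the smallest $k$ allowed in (a), the weights are at most $\rho\,(C/(\alpha b))^{\log\rho/I}$, and the sample size is nearly linear in $H$.

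## 5 ANALYTIC EXAMPLES

In both examples, the state is pure uniform noise and the rewards under $\pi$ are i.i.d. Bernoulli$(p)$.

**Example 1 (The policy tosses the coin).** Let $R_t=A_t$. Theorem 3(a) gives oracle power at $k=1$, for every $C$ and $\gamma$.

**Example 2 (The environment tosses the coin).** For $0<\theta<p<1$, the rate $I$ is the Bernoulli divergence $\mathrm{kl}(\theta,p)$. The critical length is asymptotic to $\log C/\mathrm{kl}(\theta,p)$.

The two examples have identical $F(\cdot\mid s)$, and hence identical likelihood-ratio scores. Those scores therefore do not determine what can be certified.

## 6 Conclusion

We have identified the power available to distribution-free selection from short rollouts, a procedure that attains it, and the rollout length at which certification becomes possible.

The results require bounded rewards and known $\pi_b$ and $C$. The converse concerns segment data with an unrestricted replay law. Trusted smoothness, or a known link between $\mu$ and $P_0$, could allow more power. The universal list is not computationally efficient. Formula (6) gives directly computable candidates, which we have not evaluated empirically.

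# A Additional Methodological Details

## A.1 The Universal List

Choose a Borel injection $\iota:\mathcal X\to[0,1]$. The map $s\mapsto(\iota(s),\pi(\cdot\mid s))$ identifies $\mathcal X$ with a Borel subset of $\bar{\mathcal X}$, the product of $[0,1]$ and the action simplex. This space is compact, and $\pi$ extends continuously to it as the second coordinate.

Take a countable uniformly dense set of continuous rules on $\bar{\mathcal X}^m$. Take likewise a countable dense set of continuous functions $\psi\ge0$ on segments over $\bar{\mathcal X}$. Lemma 2 associates a certificate $(\varphi_\psi,\psi)$ with each $\psi$. Enumerate all triples $(\delta,\varphi_\psi,\psi)$ and use the first $L=n$.

## A.2 Power Estimation

Take nested finite partitions $\Pi_n$ that generate the Borel sets and have at most $n^{1/4}$ cells. Round rewards down to a uniform grid of at most $n^{1/4}$ points, with mesh tending to zero.

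Weight the first transition of each replay segment by $\pi/\pi_b$. Let $\widehat K$ be the resulting empirical conditional law of the rounded reward and next cell given the current cell, defined arbitrarily on cells of zero weight. Define $\widehat K_0$ in the same way from the entry segments.

Let $\widehat p(s)$ be the failure probability of the chain that starts in the cell of $s$, moves once by $\widehat K_0$ and then follows $\widehat K$. Finally, $\widehat\Psi_l$ is the average power of $\delta_l$ over the reference batches, computed as if failures were independent with probabilities $\widehat p$.

# B TECHNICAL DETAILS

## B.1 Proof of Theorem 1

LEMMA **1.** *Every certificate satisfies $\Phi_c(g)\le B(g;\varphi,\psi)$.*

*Proof.* Fix a compatible law. For $t\ge k$, write $E_{t-k+1}=(\sigma_t,R_t,S_{t+1})$ and put

$$v_t=\gamma^t\,\mathbb E V(\sigma_t,Z_t,\gamma^{-t}g(S_0)).$$

By (P1), (P2) and (5), $v_k\le\mathbb E_{Q_0}\varphi(E,g(S_0))$. By (P1) and (4),

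$$v_{t+1}\le v_t+\gamma^t\,\mathbb E\psi(E_{t-k+1}).$$

By (P3), the added terms sum to at most $CH\gamma^k\mathbb E_Q\psi$. Since $G\le c$ implies $Z_t\ge0$, (3) gives $v_t\ge\mathbb E[g(S_0)\mathbb I\{G\le c\}]-K\gamma^t$. Let $t\to\infty$. □

For each $l$, each of the following statements fails with probability at most $e^{-n\kappa}$.

1. $\|\widehat g_l-g_{\delta_l}\|_{L^1(P_0)}\le2m\sqrt\kappa$. This norm has mean at most $m/(2\sqrt n)$ and bounded differences $m/n$, so McDiarmid's inequality applies.
2. $\mathbb E_{Q_0}\varphi_l(E,\widehat g_l(S_0))$ exceeds its weighted sample mean by at most $2\rho^k\|\varphi_l\|_\infty\sqrt\kappa$. This is Hoeffding's inequality, given the reference batches.
3. $\mathbb ET_l\le T_l+\sqrt{2D_l\kappa\,\mathbb ET_l}$. This follows from $\Pr(\bar Y\le\mathbb EY-u)\le\exp(-nu^2/(2\mathbb EY^2))$ for i.i.d. nonnegative variables (Maurer, 2003). It implies $\mathbb ET_l\le T_l+\sqrt{2D_lT_l\kappa}+2D_l\kappa$.

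Hence, with probability at least $1-1/n$, Lemma 1 gives for all $l$

$$\mathrm{FDR}(\delta_l)\le\Phi_c(\widehat g_l)+2m\sqrt\kappa\le U_l.$$

On this event the conditional FDR is at most $\alpha-1/n$. Otherwise it is at most one. □

## B.2 Auxiliary Lemmas

LEMMA **2.** *Let the state space be compact metric, and let $\pi$ and $\psi\ge0$ be continuous. There is a certificate $(\varphi_\psi,\psi)$ such that $\varphi_\psi(e,y)\le y$ and $\varphi_\psi$ is 1-Lipschitz in $y$. Moreover, $e$ has a random continuation, measurable in $(e,y)$ and with actions drawn from $\pi$, for which*

$$\varphi_\psi(e,y)\le\mathbb E\Big[y\,\mathbb I\{G\le c\}-\gamma^k\sum_{t\ge1}\gamma^{t-1}\psi(E_t)\Big]. \tag{7}$$

*Proof.* Put $V_0=y\,\mathbb I\{z\ge0\}$ and, with $e=(\sigma,r,s')$,

$$V_{j+1}(\sigma,z,y)=\max_{r,s'}\big\{\gamma\bar V_j(e,(z-r)/\gamma,y/\gamma)-\psi(e)\big\}.$$

By induction, $V_j$ is upper semicontinuous and 1-Lipschitz in $y$. Since $V_1\le V_0$, the sequence decreases. Choosing $r=0$ shows that $V_j\ge V_0-H\|\psi\|_\infty$.

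Decreasing limits of upper semicontinuous functions commute with maxima over compact sets. The limit $V$ is therefore a fixed point, and it satisfies (3) and (4). Define $\varphi_\psi$ by equality in (5).

An upper semicontinuous function maximized over a compact metric factor has a Borel maximizer (Bertsekas & Shreve, 1978, Proposition 7.33). Continue $e$ by letting this maximizer choose $(R_t,S_{t+1})$ at $(\sigma_t,Z_t,\gamma^{-t}y)$. Then (4) holds with equality along the path. Telescoping and using $V\le V_0$ gives

$$\varphi_\psi(e,y)\le y\Pr(Z_t\ge0)-\sum_{i=k}^{t-1}\gamma^i\,\mathbb E\psi(E_{i-k+1}).$$

The events $\{Z_t\ge0\}$ decrease to $\{G\le c\}$, which proves (7). □

LEMMA **3.** *Fix an atomless environment satisfying Assumption 1 and a valid procedure. Let $\delta$ be the rule obtained by averaging the procedure over the data in this environment. Then every compatible $\mathbb P$ satisfies $\mathbb E_{\mathbb P}[g_\delta(S_0)\mathbb I\{G<c\}]\le\alpha$.*

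*Proof.* Write $g=g_\delta$. We construct Markov environments whose data resemble the true data and whose returns resemble those of $\mathbb P$.

**(1) Finite memory.** Fix $\varepsilon>0$. Choose finite-valued roundings with $(g-\varepsilon)_+\le g^-\le g$ and $r\le r^+\le r+\varepsilon$. The memory

$$N_t=\Big(g^-(S_0),\ \sum_{j<t}\gamma^jR_j^+\Big)$$

takes finitely many values for each $t$. For $t\ge k$, (P3) shows that $\mathbb P(N_t=u,\ E_{t-k+1}\in\cdot)$ has a bounded density $f_{t,u}$ with respect to $Q$. Define

$$\widetilde P_t(dr,ds'\mid\sigma,u)\propto f_{t,u}(\sigma,r,s')\,P(dr,ds'\mid s,a),$$

where $(s,a)$ is the last pair of $\sigma$. Use $P$ itself if $t<k$ or the normalizer vanishes. All these kernels have atomless next-state laws. For $t\ge k$, $\widetilde P_t$ is the conditional law of $(R_t,S_{t+1})$ given $(\sigma_t,N_t)$ under $\mathbb P$.

Let $\widetilde{\mathbb P}$ be generated by $P_0$, $\pi$ and these kernels. The pair $(\sigma_k,N_k)$ is a function of $(E_0,A_k)$. Also, $(\sigma_{t+1},N_{t+1})$ is a function of $(\sigma_t,N_t,R_t,S_{t+1},A_{t+1})$. By induction, $(E_{t-k+1},N_t)$ has the same law under $\mathbb P$ and $\widetilde{\mathbb P}$. In particular, $\widetilde{\mathbb P}$ is compatible.

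The event $\{\sum_{j<t}\gamma^jR_j^++\gamma^tH\le c\}$ is determined by $N_t$. It implies $G\le c$ and is implied by $G\le c-H(\varepsilon+\gamma^t)$. Taking $\gamma^t\le\varepsilon$ gives

$$\mathbb E_{\widetilde{\mathbb P}}[g\,\mathbb I\{G\le c\}]\ge\mathbb E_{\mathbb P}[g\,\mathbb I\{G\le c-2H\varepsilon\}]-\varepsilon. \tag{8}$$

**(2) Completing the replay law.** Let $\widetilde Q$ be the left side of (P3) for $\widetilde{\mathbb P}$. Write

$$Q=C^{-1}\widetilde Q+(1-C^{-1})Q',$$

with $Q'=Q$ if $C=1$. Then $Q'\ll Q$ is a probability law. Its actions follow $\pi$, because (P1) is a linear condition. Disintegrating its density represents $Q'$ by an atomless initial law and history-dependent kernels that are absolutely continuous with respect to $P$. Extend these kernels by $P$ after step $k$.

Call the mechanisms generating $\widetilde{\mathbb P}$ and $Q'$ *main* and *auxiliary*. In both, switch permanently to $P$ as soon as an action with $\pi(a\mid s)=0$ is taken. This changes neither law.

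**(3) A random environment.** A mechanism generates an infinite tree as follows. Draw the root from its initial law. At each node and for each action, draw one reward and one child state from its kernel, given the path to that node.

Draw $N$ main trees and $N$ auxiliary trees independently. Each state is drawn from an atomless conditional law, so the countably many states are almost surely distinct. The forest therefore defines a deterministic, time-homogeneous Markov kernel on these states. Use $P$ elsewhere.

Let $P_0'$ be uniform on the main roots, and let $d'$ be the resulting occupancy on the left of Assumption 1. Set

$$\mu'=C^{-1}d'+(1-C^{-1})\,\mathrm{Unif}(\text{auxiliary roots}).$$

This environment satisfies Assumption 1, so the procedure has FDR at most $\alpha$ in it.

**(4) Averaging over the forest.** Each of the $J=2n+mn+m$ segments, reference states and test trajectories is produced by choosing a uniform tree index and walking down that tree. A draw from $d'$ first follows $\pi$ for a geometric time. The indices are independent of the forest and are distinct with probability at least $1-J^2/N$.

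Condition on distinct indices and average over the forest. The walks are then independent and follow their mechanisms. Entry segments and reference states have their true laws, and test trajectories have law $\widetilde{\mathbb P}$.

A replay segment run under $\pi$ would have law $Q$, by step (2). This determines its law under $\pi_b$. Indeed, on prefixes whose actions all have positive $\pi$-probability, the two laws differ by the factor $\prod\pi_b/\pi$. From the first other action onward, the kernel is $P$. The same description holds in the true environment, so replay segments also have their true law.

It follows that $\alpha\ge(1-J^2/N)\,\mathbb E_{\widetilde{\mathbb P}}[g\,\mathbb I\{G\le c\}]$. Let $N\to\infty$, apply (8), and let $\varepsilon\to0$. □

LEMMA **4.** *Under Assumption 1, if $\mathbb P^\pi(G=c)=0$, then $\max_{l\le n}|\widehat\Psi_l-\mathrm{Power}(\delta_l)|\to0$ in probability.*

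*Proof.* Let $K_n$ be the population version of $\widehat K$. The weighted empirical joint table has at most $n^{3/4}$ entries, each with variance at most $\rho/n$ times its mean. By Cauchy–Schwarz,

$$\mathbb E\int\|\widehat K-K_n\|_1\,d\mu\le2\sqrt\rho\,n^{-1/8}.$$

The same bound holds for $\widehat K_0$ with $P_0$ in place of $\mu$.

Fix $\omega\in\mathbb R$. Let $\chi_t(s)$ be the characteristic function at $\omega\gamma^t$ of the return from $s$. Let $\widehat\chi_t$ be its counterpart for the fitted chain from time $t$, and put $u_t=|\widehat\chi_t-\chi_t|\le2$. Writing $P^\pi$ for the state transition operator, the Bellman equations give, for $t\ge1$,

$$u_t\le\|\widehat K-K_n\|_1+o(1)+\big|\mathbb E_\mu[\chi_t\mid\Pi_n]-\chi_t\big|+\mathbb E_\mu[P^\pi u_{t+1}\mid\Pi_n].$$

By coverage, the law of $S_t$ is $w_t\mu$ with $w_t$ bounded. Integrate against this law. The first three terms vanish in the limit, the third by martingale convergence. In the last, move the conditional expectation onto $w_t$ and use $\mathbb E_\mu[w_t\mid\Pi_n]\to w_t$ in $L^1$. We obtain

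$$\limsup_n\mathbb Eu_t(S_t)\le\limsup_n\mathbb Eu_{t+1}(S_{t+1}).$$

The same argument applies at $t=0$ with $P_0$. Since $u_t\le2|\omega|\gamma^tH$, it follows that $\mathbb Eu_0(S_0)\to0$.

Trigonometric approximation on $[0,H]$ extends this $L^1$ convergence to conditional means of every continuous function of $G$. Sandwiching $\mathbb I\{G\le c\}$ between such functions gives $\mathbb E\|\widehat p-F(c\mid\cdot)\|_{L^1(P_0)}\to0$.

By coupling the labels, using $\widehat p$ changes the power of any rule by at most $m$ times this norm. Hoeffding's inequality and a union bound control the averages over reference batches. □

## B.3 Proof of Theorem 2

**(a)** Work on $\bar{\mathcal X}$, whose trajectory space is compact. The laws satisfying (P1) and (P2) form a convex, weakly compact set, since $\pi$ is continuous. For such $\mathbb P$ and continuous $\psi\ge0$, put

$$\mathcal L(\mathbb P,\psi)=\mathbb E_{\mathbb P}\Big[g(S_0)\mathbb I\{G\le c\}-\gamma^k\sum_{t\ge1}\gamma^{t-1}\psi(E_t)\Big]+CH\gamma^k\,\mathbb E_Q\psi.$$

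This is affine in each argument and Lipschitz in $\psi$, uniformly in $\mathbb P$. It is upper semicontinuous in $\mathbb P$ for continuous $g$, because $\{G\le c\}$ is closed. The same follows for Borel $g$, since the initial law is fixed and approximation in $L^1(P_0)$ is therefore uniform in $\mathbb P$.

Sion's theorem (1958) exchanges supremum and infimum over convex sets, one of them compact, when the function is concave and upper semicontinuous in the maximizing variable and convex and lower semicontinuous in the other. Together with (7), it gives

$$\inf_\psi B(g;\varphi_\psi,\psi)\le\inf_\psi\sup_{\mathbb P}\mathcal L=\sup_{\mathbb P}\inf_\psi\mathcal L=\Phi_c(g).$$

For the last equality, the inner infimum is $-\infty$ unless (P3) holds, in which case it is attained at $\psi=0$. Laws satisfying (P2) and (P3) are carried by trajectories in $\mathcal X$.

Lemma 1 gives the reverse inequality. By the Lipschitz property, the countable set of Appendix A.1 yields the same infimum.

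**(b)** Take $\delta$ with $\Phi_c(g_\delta)\le\alpha$, and replace its output by the empty set with probability $\varepsilon$. The constraint becomes strict, and power falls by at most $\varepsilon$.

Both power and $\Phi_c(g_\delta)$ are Lipschitz in the $L^1(P_0^m)$ distance between rules, in which continuous rules are dense. By (a), the universal list thus contains a fixed candidate with price below $\alpha$ and power at least $\mathrm{Power}(\delta)-2\varepsilon$.

Its statistic $U_l$ converges in probability to its price, because $\varphi_\psi$ is Lipschitz in $y$. It is therefore accepted with probability tending to one. By Lemma 4, the chosen rule has power at least $\mathrm{Power}(\delta)-2\varepsilon-o_p(1)$. Take expectations, and then optimize over $\delta$ and $\varepsilon$.

**(c)** The compatible laws do not depend on $c$, so $c\mapsto\Phi_c(g)$ is monotone. Exclude its discontinuities for every $g$ in a countable $L^1(P_0)$-dense set of $[0,m]$-valued functions. Since $\Phi_c$ is 1-Lipschitz in $g$, every remaining $c$ satisfies $\Phi_c(g)=\sup_{c'<c}\Phi_{c'}(g)$ for all $g$.

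For such $c$, Lemma 3 gives $\Phi_c(g_\delta)\le\alpha$. The procedure has the same power as its averaged rule $\delta$, and this is at most $\mathrm{Pow}^*$. □

## B.4 Proof of Theorem 3

**(a)** Use (6) with $\widehat F=F$. Then $\mathbb E_Q\psi=0$, and the price is

$$\mathbb E\Big[\beta^{-1}\int_c^{c+\beta g(S_0)}F(v\mid S_0)\,dv\Big].$$

By right continuity, this tends to $\mathbb E[g(S_0)F(c\mid S_0)]$ as $\beta\to0$. Lemma 1 gives $\Phi_c(g_\delta)=\mathrm{FDR}(\delta)$ for every rule.

**(b)** Let $\varepsilon=\min\{1,C/C_0-1\}$. We have $|\Delta_t|\le1$, and $\Delta_t$ has mean zero given the history through $A_t$. Thus $(1+\varepsilon\Delta_t)\mathbb P^\pi$ changes only the transition at time $t$, and it is compatible for $t\ge k$.

Mix these laws with weights $2^{k-1-t}$. The mixture is compatible and raises the conditional failure probability by

$$\eta(S_0)=\varepsilon\sum_{t\ge k}2^{k-1-t}\,\mathbb E[\Delta_t^2\mid S_0]>0.$$

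Suppose rules $\delta_i$ feasible in (2) have power tending to $\mathrm{Pow}^\circ$. Then $\mathrm{FDR}(\delta_i)\to\alpha$. Otherwise, along a subsequence, selecting everything with a small fixed probability would keep the FDR below $\alpha$ and exceed $\mathrm{Pow}^\circ$.

Since $\mathrm{FDR}(\delta_i)+\mathbb E[g_{\delta_i}\eta]\le\alpha$, we get $\mathbb E[g_{\delta_i}\eta]\to0$. As $g_{\delta_i}\le m$ and $\eta>0$, this forces $\mathbb Eg_{\delta_i}\to0$. Then $\mathrm{FDR}(\delta_i)\to0$, a contradiction. □

## B.5 Proof of Theorem 4

Constants in $O(\cdot)$ do not depend on $\gamma$.

**(a)** Choose $I'<I$ with $(C/b)e^{-kI'}<\alpha$. For $\lambda\ge0$ and $h:\mathcal K\to\mathbb R$, define, for $x\in\mathcal K$ and $\pi(a\mid x)>0$,

$$q(x,a)=\log\mathbb E\big[e^{\lambda(\theta-R)+h(X')}\mid x,a\big],\qquad\bar q(x)=\sum_a\pi(a\mid x)q(x,a).$$

The function $\mathrm{KL}$ is convex and continuous on the compact convex set $\mathcal N$. Sion's theorem and the Gibbs variational formula give

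$$I=\sup_{\lambda,h}\min_{\nu\in\mathcal N}\big\{\mathrm{KL}(\nu)+\mathbb E_\nu[\lambda(r-\theta)+h(x)-h(x')]\big\}=\sup_{\lambda,h}\min_{x\in\mathcal K}\{h(x)-\bar q(x)\}.$$

Fix $\lambda$ and $h$ with $\bar q\le h-I'$ on $\mathcal K$. Set $h=0$ outside $\mathcal K$ and $q(x,a)=h(x)-I'$ at all remaining pairs, so that this inequality holds everywhere. Put

$$\xi_t=\lambda(\theta-r_t)+h(x_{t+1})-q(x_t,a_t),\qquad\psi_0(e)=\Big(1+\sum_{t<k}(\xi_t-I')\Big)_+,$$

$$\psi(e)=\frac{(1-\gamma)\,\psi_0(e)\,\mathbb I\{x_0,\dots,x_k\in\mathcal K\}+\|\psi_0\|_\infty\,\mathbb I\{x_{k-1}\in\mathcal K,\ x_k\notin\mathcal K\}}{b\gamma^k}.$$

*Replay term.* Under $Q$ there are no exits from $\mathcal K$, and inside $\mathcal K$ each $e^{\xi_t}$ has conditional mean one. Since $(1+u)_+\le e^u$,

$$CH\gamma^k\,\mathbb E_Q\psi\le(C/b)e^{-kI'}<\alpha.$$

*Entry term.* Take $e$ inside $\mathcal K$ and any continuation whose actions follow $\pi$. If the first exit occurs at time $\tau$, its charge in $\psi(E_{\tau-k})$ covers all the omitted $\psi_0$ terms, which have $t\ge\tau-k$. Hence

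$$b\gamma^k\sum_{t\ge1}\gamma^{t-1}\psi(E_t)\ge\Gamma:=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\psi_0(E_t)\ge0.$$

Dropping the positive part and using the boundedness of $\xi_t$ gives

$$\Gamma\ge1+\frac kH\sum_{t\ge k}\gamma^t(\xi_t-I')-O(1/H).$$

Moreover,

$$\xi_t-I'\ge\lambda(\theta-R_t)+[h(X_{t+1})-h(X_t)]+[\bar q(X_t)-q(X_t,A_t)].$$

The discounted sum of the first term is $\lambda(c-G)+O(1)$. That of the second is $O(1)$, by summation by parts. The third is a bounded martingale difference, so its discounted sum has $L^2$ norm $O(\sqrt H)$. Therefore $\mathbb E[\mathbb I\{G\le c\}-\Gamma]\le O(H^{-1/2})$, uniformly over continuations.

Lemma 2 now gives $\varphi_\psi(e,y)\le(y-1/b)_++O(H^{-1/2})$ for $e$ inside $\mathcal K$. It also gives $\varphi_\psi(e,y)\le y$ for every $e$. Use the certificate $(\varphi,\psi)$ with $\varphi=(\varphi_\psi)_+\in[0,m]$. The exposure of $\delta_{\mathcal K}$ is

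$$g=\mathbb I_{\mathcal K}\,\{1-(1-b)^m\}/b\le\mathbb I_{\mathcal K}/b.$$

Thus $\varphi(E,\widehat g(S_0))\le|\widehat g-g|(S_0)+O(H^{-1/2})$ almost surely under $Q_0$, and the entry average in $U_1$ is $o_p(1)$.

Finally, $D_1=O(H)$. When $n/(H\log n)\to\infty$, both $\mathrm{Var}(T_1)\le D_1\mathbb ET_1/n$ and the confidence margins vanish. So $U_1\le(C/b)e^{-kI'}+o_p(1)$.

**(b)** Mix a minimizer defining $I$ with a small amount of a stationary law of mean below $\theta$. Then mix in a much smaller amount of the true stationary law. This gives a stationary $\nu\in\mathcal N$ with full support, $\mathbb E_\nu r<\theta$ and $\mathrm{KL}(\nu)<I+\varepsilon/2$. Its conditional kernel $P'$ is irreducible on $\mathcal K$ under $\pi$. Let $\Lambda=\max|\log(P'/P)|$ over the support.

Define $\mathbb P$ by modifying only trajectories that start in $\mathcal K$, and only from time $k$ onward. Divide time into blocks of length $\ell$. Within a block, use $P'$ until the accumulated log-likelihood ratio exceeds $\ell(I+\varepsilon/2)$, and use $P$ for the rest of the block. The noise coordinates remain fresh and uniform.

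By the ergodic theorem, the probability of switching tends to zero as $\ell\to\infty$, from every starting state. We can therefore fix $\ell\ge2\Lambda/\varepsilon$ and $\eta>0$ such that each block has conditional expected average reward at most $\theta-\eta$. Neither choice depends on $k$, $C$ or $\gamma$.

A full block has log-likelihood ratio at most $\ell(I+\varepsilon)$. Any $k$ consecutive steps thus have log-likelihood ratio at most $k(I+\varepsilon)+2\ell\Lambda$. The law of $S_t$ is at most $\mu/\min_x\mu(x)$, so

$$\mathbb P(E_t\in\cdot)\le e^{k(I+\varepsilon)+A_\varepsilon}Q,\qquad A_\varepsilon=2\ell\Lambda-\log\min_x\mu(x).$$

Under the hypothesis of (b), $\mathbb P$ is therefore compatible.

Center each block's reward at its conditional mean. For trajectories starting in $\mathcal K$, this bounds $G/H$ by $\theta-\eta+O(1/H)$ plus a martingale sum with $L^2$ norm $O(H^{-1/2})$. Hence $\mathbb P(G<c\mid S_0\in\mathcal K)\to1$. Other trajectories keep their true law. Since $g_\delta\le m$, Lemma 3 yields

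$$\mathbb E_{\mathbb P^\pi}\big[g_\delta(S_0)\,\mathbb I\{S_0\in\mathcal K\text{ or }G<c\}\big]\le\alpha+o(1),$$

uniformly over valid procedures and sample sizes. This is the stated bound. □
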